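\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Vc}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\vt}{\vartheta}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title{\bf Cube-Root Asymptotics for Quantile-Expected Shortfall Filters with Exceedance Feedback under Smooth Return Dynamics}
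\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-driven models for Value-at-Risk and expected shortfall update their forecasts according to whether the last return fell below the model's own quantile. This feedback makes the fitted path discontinuous in the parameters. We study contracting recursions with a bounded state, used as working models for returns that have smooth dynamics and four moments, such as GARCH and stochastic volatility returns. We prove that the population loss is infinitely differentiable, while the sample loss fluctuates locally like a Brownian field. If the population loss has a unique, interior and nondegenerate minimizer, the usual estimator has a cube-root limit law. For a score-driven quantile model and a capped version of the one-factor model of Patton, Ziegel and Chen, fitted to GARCH or stochastic volatility returns, the limit is continuous for every coefficient of the recursion. Intervals of root-$T$ length around the estimator then have coverage tending to zero. Under the same conditions, one finite-difference Newton step gives an asymptotically normal estimator with rate exponent arbitrarily close to $1/2$, and valid confidence intervals.
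\end{abstract}

\section{Introduction}

Market risk is commonly reported through two features of the conditional law of a return $Y_t$. Given an information set $\Hc_t$ and a level $\tau\in(0,1/2)$, these are the quantile $Q_\tau(Y_t\mid\Hc_t)$, or Value-at-Risk, and the expected shortfall (ES)
\[
\mathrm{ES}_\tau(Y_t\mid\Hc_t)=\frac1\tau\int_0^\tau Q_u(Y_t\mid\Hc_t)\,du .
\]
\citet{EM} modeled the quantile by an autoregression fitted with the check loss. After \citet{FZ} found losses that elicit the pair, \citet{PZC} and \citet{Taylor} proposed joint recursions. \citet{CTH} recently gave the two quantities separate autoregressions and established root-$T$ normality of a two-step estimator.

These recursions are of two kinds. In the model of \citet{CTH}, the inputs are observed variables. In the score-driven models of \citet{PZC} and \citet{CL}, and in the additive model of \citet{Taylor}, one input is the indicator that the last return fell below the \emph{fitted} quantile. We call this exceedance feedback. It arises whenever a filter follows the gradient of a quantile loss.

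With such feedback, an arbitrarily small change of the parameter can flip an indicator and displace the subsequent path. The limit theory of \citet{PZC} assumes a correctly specified path that is twice differentiable in the parameter, and the normality result of \citet{LP} for proper-score filters also uses derivatives of the recursion. Moreover, a score-driven filter is usually a forecasting rule rather than a literal description of how returns are generated. We therefore ask three questions: (i) how fast is the best forecasting parameter estimated when the returns follow an ordinary volatility model; (ii) are root-$T$ confidence intervals valid; and (iii) if not, what can replace them?

A rough calculation suggests the answer to (i). Moving the parameter by $\delta$ flips about $T\delta$ indicators, and each flip changes the total loss by a random amount of order one. The resulting noise $(T\delta)^{1/2}$ balances a quadratic drift $T\delta^2$ at $\delta=T^{-1/3}$. This is the mechanism of \citet{Chernoff} and \citet{KP}. It is known to govern split points fitted to smooth regressions \citep{BY,BM} and appears in misspecified threshold regression \citep{Yu}. \citet{SO} extended cube-root theory to mixing observations.

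In those works the discontinuity is an explicit function of the parameter and one observation. Here the threshold is the output of all earlier threshold decisions, so the loss at time $t$ has up to $2^t$ branches and one flip can cause others. Even the quadratic drift is in question, because the population loss is an integral against the unknown stationary law of a discontinuous recursion.

We make three contributions. All concern contracting filters with a bounded state and returns with smooth, geometrically ergodic dynamics and four moments (Assumptions \ref{A1} and \ref{A2}). First, we show that the population loss is infinitely differentiable, and that the localized sample loss converges to a Brownian field whose covariance we identify.

Second, we show that the usual estimator cannot approach any interior point at which this field is nonzero at a rate faster than $T^{-1/3}$. This needs no identification condition. When the population minimizer is unique, interior and nondegenerate (Assumption \ref{A3}), we obtain the cube-root limit law. For our two leading filters on GARCH or stochastic volatility returns, root-$T$ intervals for the recursion coefficients then have limiting coverage zero.

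Third, under Assumptions \ref{A1}--\ref{A3}, we construct an asymptotically normal estimator of the same target with error of order $T^{-1/2+\epsilon}$, for any small $\epsilon>0$. It yields valid intervals for those coefficients.

Section \ref{S2} describes the filters and the returns. Section \ref{S3} gives the estimators and intervals, and Section \ref{S4} states the theory. Section \ref{S5} is a discussion. All proofs are in the supplementary material at the end of the paper.

\section{Quantile-ES Filters with Exceedance Feedback}\label{S2}

Let $\vt\in\Theta\subset\RR^d$. A filter has a state $x_t\in\Xc$, reports the quantile forecast $q(x_t)$, and evolves as
\begin{equation}\label{filter}
x_{t+1}=\Psi_{h_t}(\vt,x_t,Y_t),\qquad h_t=\one\{Y_t\le q(x_t)\}.
\end{equation}
We write $x_t(\vt)$ for the path from an arbitrary starting value. The ES forecast, if there is one, is a function of $(\vt,x_t)$. Forecasts are scored by a loss $\ell(\vt,x_t,Y_t)$. In both examples below, $\Theta$ is a compact box satisfying the stated inequalities and $M$ is a large constant.

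\begin{example}[Score-Driven Quantile Model]\label{E1}
Let $q(x)=x$, $\vt=\beta=(\beta_0,\beta_1,\beta_2)^\top$ and
\[
x_{t+1}=\beta_0+\beta_1x_t-\beta_2h_t,\qquad \beta_0<0,\quad 0\le\beta_1<1,\quad\beta_2>0 .
\]
This is a mean-reverting, unsmoothed form of the adaptive model of \citet{EM}. We take $\Xc=[-M,-1/M]$ and the check loss $\ell=(y-x)(\tau-\one\{y\le x\})$.
\end{example}

\begin{example}[Capped One-Factor Quantile-ES Model]\label{E2}
Let $q(x)=-e^x$, let the ES forecast be $\gamma q(x)$ with $\gamma>1$, and set $\vt=(\beta^\top,\gamma)^\top$. The recursion and the FZ0 loss are
\[
x_{t+1}=\beta_0+\beta_1x_t+\beta_2h_t\,\psi\{Y_t/q(x_t)\},\qquad
\ell=\frac{\{y/q(x)-1\}_+}{\tau\gamma}+\frac1\gamma+\log\gamma+x-1 .
\]
With $\psi(r)=r$ this is a reparametrization of the one-factor model of \citet{PZC}. We cap the response to very large exceedances: $\psi$ is smooth, $\psi(r)=r$ on $[1,\bar r]$, $0\le\psi'\le1$, and $\psi'=0$ outside $[1/2,\bar r+1]$. We require $0\le\beta_1<1$ and $0<\beta_2(\bar r+1)<1+\beta_1$, and take $\Xc=[-M,M]$. For instance, $(\beta_1,\beta_2)=(0.98,0.15)$ allows a cap that acts only on losses above twelve times the Value-at-Risk.
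\end{example}

We do not assume that the filter is correctly specified. The returns come from a stationary process $(Y_t,V_t)_{t\in\mathbb Z}$, where $V_t$ is a possibly latent state in an interval $\Vc$. Given $\Hc_t=\sigma(V_s,Y_{s-1}:s\le t)$, the return $Y_t$ has density $f(\cdot\mid V_t)$, and
\begin{equation}\label{dgp}
V_{t+1}=\Phi(V_t,Y_t,\varepsilon_t),
\end{equation}
where the $\varepsilon_t$ are i.i.d.\ and $\varepsilon_t$ is independent of $(\Hc_t,Y_t)$.

In the next two examples $Y_t=\sigma_t\eta_t$ and $V_t=\log\sigma_t$. The $\eta_t$ are i.i.d.\ with a positive smooth density such that $|z^jf_\eta^{(j)}(z)|\le C_j(1+|z|)^{-5-c}$ for some $c>0$ and all $j\ge0$. The normal law qualifies, as do Student laws with more than four degrees of freedom.

\begin{example}[GARCH Returns]\label{E3}
For $p\in\{1,2\}$, $\alpha_0,\alpha_3>0$ and $\alpha_1,\alpha_2\ge0$, let
\[
\sigma_{t+1}^p=\alpha_0+\alpha_1\sigma_t^p+\alpha_2(Y_t)_+^p+\alpha_3(-Y_t)_+^p,\qquad
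\EE\big[\{\alpha_1+\alpha_2(\eta_t)_+^p+\alpha_3(-\eta_t)_+^p\}^{4/p}\big]<1 .
\]
The case $p=2$ contains GARCH(1,1). For $p=1$, the true quantile and ES follow the lag-one symmetric absolute value or asymmetric slope model of \citet{CTH}.
\end{example}

\begin{example}[Stochastic Volatility Returns]\label{E4}
Let $V_{t+1}=\alpha_0+\alpha_1V_t+\varepsilon_t$ with $|\alpha_1|<1$, where $\varepsilon_t$ is centered and either normal or uniform.
\end{example}

\section{Methodology}\label{S3}

\subsection{Loss Minimization}

Under our assumptions \eqref{filter} has a stationary solution $x_t^\infty(\vt)$; see Section \ref{P1}. Define
\[
L_T(\vt)=\frac1T\sum_{t=1}^T\ell\{\vt,x_t(\vt),Y_t\},\qquad L(\vt)=\EE\,\ell\{\vt,x_t^\infty(\vt),Y_t\}.
\]
The target is the minimizer of $L$, which gives the filter with the smallest long-run forecast loss. Since $L_T$ need not attain its infimum, the usual estimator is taken to be any $\hat\vt_T$ with
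\begin{equation}\label{est}
L_T(\hat\vt_T)\le\inf_\Theta L_T+o_p(T^{-2/3}).
\end{equation}

\subsection{A Finite-Difference Correction}

Fix an integer $s\ge1$. Let $c_{-j}=-c_j$, $1\le j\le s$, be the central difference weights, so that $\sum_{1\le|j|\le s}c_jF(j)=F'(0)$ for all polynomials $F$ of degree at most $2s$. With $\iota_i$ the $i$th unit vector, define the numerical gradient by
\[
\{\nabla_bF(\vt)\}_i=b^{-1}\sum_{1\le|j|\le s}c_jF(\vt+jb\,\iota_i).
\]
The corrected estimator is
\begin{equation}\label{newton}
\tilde\vt_T=\hat\vt_T-\{\nabla_b\nabla_b^\top L_T(\hat\vt_T)\}^{-1}\nabla_bL_T(\hat\vt_T),\qquad b=T^{-\kappa},\quad\frac1{4s+1}<\kappa<\frac13 .
\end{equation}
If this is undefined, set $\tilde\vt_T=\hat\vt_T$. The step $b$ is much larger than the error of $\hat\vt_T$, so each difference averages over many flips. The filter itself is not smoothed, and the target is unchanged.

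Improving a cube-root rate by smoothing goes back to \citet{Horowitz}, and \citet{HMN} studied numerical derivatives in this role. Algorithm \ref{alg} combines \eqref{newton} with the batch $t$-interval of \citet{IM}.

\begin{algorithm}[ht]
\caption{A Confidence Interval for a Linear Combination $a^\top\vt$.}\label{alg}
\textbf{Step 1:} Fix $B\ge2$. Form $B$ batches of consecutive observations, each of length $T'=\lfloor T/B\rfloor-\lceil\log^2T\rceil$, separated by gaps of length $\lceil\log^2T\rceil$.

\textbf{Step 2:} Compute \eqref{est} and \eqref{newton} within each batch, with $T'$ in place of $T$.

\textbf{Step 3:} Let $\hat\mu$ and $\hat\sigma$ be the mean and standard deviation of the $B$ values of $a^\top\tilde\vt_{T'}$. Report $\hat\mu\pm t_{B-1,1-\alpha/2}\,\hat\sigma/\sqrt B$.
\end{algorithm}

\section{Theoretical Results}\label{S4}

We write $|\cdot|$ for Euclidean and operator norms and $\EE_t=\EE(\cdot\mid\Hc_t)$. Smooth means infinitely differentiable, and a bound on derivatives may depend on their order. The constant $\rho\in(0,1)$ is fixed, while $c,C>0$ may change from line to line.

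\begin{assumption}[Filter and loss]\label{A1}
The sets $\Theta$ and $\Xc$ are compact and convex with nonempty interior, $q$ is smooth, and $I=q(\Xc)$. The loss equals $\ell_h$ when $\one\{y\le q(x)\}=h$. For $h=0,1$:

(a) $\Psi_h$ maps $\Theta\times\Xc\times\RR$ into $\Xc$, $|\partial_x\Psi_h|\le\rho$, and all its derivatives in $(\vt,x)$ are bounded.

(b) $\ell_h$ and all its derivatives in $(\vt,x)$ are bounded by $C(1+|y|)$, and $\ell_0=\ell_1$ when $y=q(x)$.

(c) $\Psi_h$ and $\ell_h$ are jointly smooth on $\Theta\times\Xc\times I$.
\end{assumption}

\begin{assumption}[Returns]\label{A2}
Model \eqref{dgp} holds, and there is a function $w\ge1$ on $\Vc$, with $\log w$ Lipschitz, such that:

(a) $\EE_tw(V_{t+1})^4\le\rho w(V_t)^4+C$ and $\EE_tY_t^4\le Cw(V_t)^4$. If $|\varphi|\le w$, then $|\EE_t\varphi(V_{t+j})-\EE\varphi(V_t)|\le C\rho^jw(V_t)$.

(b) $\PP(Y_t\notin I\mid\Hc_t)\ge c$. For $(y,v)\in I\times\Vc$, the density $f$ and all derivatives of $f$ and $\Phi$ in $(y,v)$ are bounded, and $\EE w\{\Phi(v,y,\varepsilon_t)\}^4\le Cw(v)^4$.

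(c) For every $y$, $f$ and $\Phi$ are smooth in $v$. The derivatives of $\Phi$ in $v$ are bounded, $|\partial_v\Phi|\le1$, and $\EE_t\{|\partial_v\Phi(V_t,Y_t,\varepsilon_t)|w(V_{t+1})\}\le\rho w(V_t)$. For $j\ge0$,
\[
\int\sup_{|v'-v|\le1}|\partial_v^jf(y\mid v')|\,\big[1+|y|+\EE w\{\Phi(v,y,\varepsilon_t)\}\big]\,dy\le C_jw(v).
\]
The conditional bounds hold for every value of $V_t$.
\end{assumption}

\subsection{The Population Loss and the Sample Loss}

Although the sample loss jumps, its limit is as regular as that of a filter without feedback.

\begin{theorem}\label{T1}
Under Assumptions \ref{A1}--\ref{A2}, $L$ is Lipschitz on $\Theta$ and smooth in its interior, and $\sup_\Theta|L_T-L|=O_p(T^{-1/2}\log^2T)$.
\end{theorem}

The jumps reappear in the local fluctuations. Fix any interior point $\vt^\circ$ and write $x_t^\circ=x_t^\infty(\vt^\circ)$, with indicators $h_t^\circ$. Let $\dot x_t$ be the bounded stationary solution of
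\[
\dot x_{t+1}=\partial_x\Psi_{h_t^\circ}(\vt^\circ,x_t^\circ,Y_t)\,\dot x_t+\partial_\vt\Psi_{h_t^\circ}(\vt^\circ,x_t^\circ,Y_t).
\]
Then $g_t=\dot x_t^\top\nabla q(x_t^\circ)$ is the gradient of the quantile forecast with the indicators held fixed.

Next we measure the effect of one flip. Given $(x,v)$, let the return fall exactly at $y=q(x)$, and continue the returns from $V_1=\Phi(v,y,\varepsilon_0)$. Run two filters with parameter $\vt^\circ$ on these returns, starting from $x_1^{(h)}=\Psi_h(\vt^\circ,x,y)$ for $h=0,1$. Put
\[
J=\sum_{j\ge1}\big\{\ell(\vt^\circ,x_j^{(1)},Y_j)-\ell(\vt^\circ,x_j^{(0)},Y_j)\big\},\qquad K(x,v)=\EE J^2 .
\]
The series converges in $L^2$ and includes the effect of all later flips. Define the seminorm
\begin{equation}\label{Gamma}
\Gamma(u)=\EE\big[f\{q(x_t^\circ)\mid V_t\}\,K(x_t^\circ,V_t)\,|u^\top g_t|\big],\qquad u\in\RR^d .
\end{equation}

\begin{theorem}\label{T2}
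Suppose Assumptions \ref{A1}--\ref{A2} hold, $\vt^\circ$ is interior, and $b=T^{-\kappa}$ with $0<\kappa\le1/3$. Then
\[
Z_T(u)=(T/b)^{1/2}\big\{(L_T-L)(\vt^\circ+bu)-(L_T-L)(\vt^\circ)\big\}
\]
converges weakly, in the uniform norm on every ball, to the continuous centered Gaussian field $Z$ with $Z(0)=0$ and $\var\{Z(u)-Z(u')\}=\Gamma(u-u')$.
\end{theorem}

Along each line through the origin, $Z$ is a multiple of two-sided Brownian motion. Without feedback, that is, when $\Psi_0=\Psi_1$, we have $J=0$ and the field vanishes.

\subsection{The Usual Estimator}

For the limit law we use the standard identification condition for misspecified models \citep{White}. The Hessian in it exists by Theorem \ref{T1}.

\begin{assumption}[Identification]\label{A3}
The function $L$ has a unique minimizer $\vt^\circ$, which is interior, and $H=\nabla^2L(\vt^\circ)$ is positive definite.
\end{assumption}

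\begin{theorem}\label{T3}
Suppose Assumptions \ref{A1}--\ref{A2} hold.

(i) Let $\vt^\circ$ be any interior point at which $\Gamma$ is not identically zero. Then, for every sequence $\delta_T\to0$, $\PP(T^{1/3}|\hat\vt_T-\vt^\circ|\le\delta_T)\to0$.

(ii) Under Assumption \ref{A3}, $Z(u)+u^\top Hu/2$ has an almost surely unique minimizer $U$, and
\[
T^{1/3}(\hat\vt_T-\vt^\circ)\dto U,\qquad T^{2/3}\{L(\hat\vt_T)-L(\vt^\circ)\}\dto U^\top HU/2 .
\]

(iii) Under Assumption \ref{A3}, if $\Gamma(H^{-1}a)>0$, then $a^\top U$ has no atoms. Hence any interval that contains $a^\top\hat\vt_T$ and has length $o_p(T^{-1/3})$ covers $a^\top\vt^\circ$ with probability tending to zero.
\end{theorem}

Part (iii) applies to every Wald interval whose estimated asymptotic variance is bounded in probability. The next result verifies the conditions on $\Gamma$ and shows that Assumption \ref{A3} can hold with all parameters free.

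\begin{proposition}\label{Prop}
Take the filter of Example \ref{E1} or \ref{E2}.

(i) For the returns of Example \ref{E3} or \ref{E4}, Assumptions \ref{A1}--\ref{A2} hold. At every interior point, $\Gamma(u)>0$ whenever the $\beta$-part of $u$ is nonzero. Under Assumption \ref{A3}, $\Gamma(H^{-1}a)>0$ for every nonzero $a$ supported on the $\beta$-coordinates.

(ii) In Example \ref{E4}, let $\alpha_0=0$ and $\alpha_1\in(0,1)$, with $\eta_t$ standard normal and $\varepsilon_t$ uniform on $[-\varsigma,\varsigma]$. For all sufficiently small $\varsigma>0$, Assumption \ref{A3} holds for a suitable box $\Theta$.
\end{proposition}

The cube-root error also passes to a second estimation step. Let $\Lambda_T(\beta,\theta)$ be the sample mean of a vector of ES scores along a filter with parameter $(\beta,\theta)$, and let $\Lambda$ be its stationary mean. For the ES forecast $\theta q$, an example is the least squares score $q\{\theta q-q+(q-y)_+/\tau\}$ used by \citet{CTH}.

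\begin{corollary}\label{Cor}
Let the first-step estimator $\hat\beta_T$ satisfy the conditions of Theorem \ref{T3}(ii). Suppose that the second-step filter and each score coordinate satisfy Assumption \ref{A1} with the same $I$, that $\Lambda_T(\hat\beta_T,\hat\theta_T)=o_p(T^{-1/3})$, and that $\hat\theta_T\to\theta^\circ$ in probability. If $(\beta^\circ,\theta^\circ)$ is interior and $\partial_\theta\Lambda$ is invertible there, then
\[
T^{1/3}(\hat\theta_T-\theta^\circ)\dto-(\partial_\theta\Lambda)^{-1}\partial_\beta\Lambda\,U .
\]
\end{corollary}

The orthogonality argument that gives $\partial_\beta\Lambda=0$ relies on correct specification and is not available here.

\subsection{Validity of the Corrected Procedure}

\begin{theorem}\label{T4}
Under Assumptions \ref{A1}--\ref{A3}, the estimator \eqref{newton} satisfies
\[
T^{(1-\kappa)/2}(\tilde\vt_T-\vt^\circ)\dto\mathcal N(0,H^{-1}\Omega H^{-1}),\qquad
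\Omega_{ik}=-\frac12\sum_{1\le|j|,|l|\le s}c_jc_l\,\Gamma(j\iota_i-l\iota_k).
\]
If $\Gamma(H^{-1}a)>0$, then $a^\top H^{-1}\Omega H^{-1}a>0$. In that case the interval of Algorithm \ref{alg} has length $O_p(T^{-(1-\kappa)/2})$ and covers $a^\top\vt^\circ$ with probability tending to $1-\alpha$.
\end{theorem}

Since $s$ is arbitrary, every rate exponent in $(1/3,1/2)$ is attainable. This uses the full strength of Theorem \ref{T1}.

\section{Discussion}\label{S5}

Exceedance feedback changes the order of the estimation error. In the setting of Proposition \ref{Prop}(i) and under Assumption \ref{A3}, loss minimization estimates the best forecasting rule at rate $T^{-1/3}$. The excess forecast loss is of order $T^{-2/3}$, compared with $T^{-1}$ in regular models. This gives a statistical reason to consider recursions driven only by observed variables, such as those of \citet{CTH}. When feedback is wanted, the step \eqref{newton} recovers almost all of the lost rate.

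Several cases lie outside our assumptions. Assumption \ref{A1} excludes the uncapped one-factor model with unbounded returns, filters with $\beta_1=1$, and the additive model of \citet{Taylor}, which does not contract between exceedances. Assumption \ref{A2} excludes returns generated by a discontinuous filter itself. Our results are asymptotic, and we have not studied the choice of $b$ and $s$ in finite samples. We also do not know whether any estimator attains the exact rate $T^{-1/2}$ without a model for the returns.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

Assumptions \ref{A1}--\ref{A2} are in force in Sections \ref{P1}--\ref{P5}. The constant $\lambda\in(0,1)$ may change from line to line, and suprema are understood in outer expectation where needed. Assumption \ref{A2}(a) gives
\begin{equation*}
\EE w(V_t)^4<\infty,\qquad \EE_t\{w(V_{t+j})^4+Y_{t+j}^4\}\le Cw(V_t)^4\quad(j\ge0).\tag{M}
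\end{equation*}
By Assumption \ref{A1}(b) and convexity, $\ell$ is Lipschitz in $(\vt,x)$ with constant $C(1+|y|)$.

\section{Stability of the Filter}\label{P1}

The first lemma controls all nearby filters at once, however large the jump $\Psi_1-\Psi_0$ is. Let $D$ be the diameter of $\Xc$.

\begin{lemma}\label{L1}
Fix $\vt\in\Theta$ and $0\le r\le\operatorname{diam}\Theta$. Let $x_1\in\Xc$ and $\Delta_1\in[0,D]$ be $\Hc_1$-measurable, and let $x_t$ follow \eqref{filter}. There are functions $\Delta_t\in[0,D]$ of $(x_1,\Delta_1,Y_1,\dots,Y_{t-1})$ such that every path $x_t'$ with $|\vt'-\vt|\le r$ and $|x_1'-x_1|\le\Delta_1$ satisfies
\[
|x_t'-x_t|\le\Delta_t,\qquad|\ell(\vt',x_t',Y_t)-\ell(\vt,x_t,Y_t)|\le\xi_t:=C(1+|Y_t|)(\Delta_t+r).
\]
Moreover:

(i) $\EE_t\Delta_{t+j}\le C(\lambda^j\Delta_t+r)$ and $(\EE_t\xi_{t+j}^2)^{1/2}\le Cw(V_t)(\lambda^j\Delta_t+r)^{1/4}$.

(ii) If $\Delta_1=0$ and $kr^{1/4}\le1$, then $\EE(\sum_{t\le k}\xi_t)^2\le Ckr$.
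\end{lemma}

\begin{proof}
Let $C_0$ bound $|\nabla q|$ and $|\partial_\vt\Psi_h|$, and put $E_t=\{Y_t\in I,\ |Y_t-q(x_t)|\le C_0\Delta_t\}$. Set $\Delta_{t+1}=D$ on $E_t$, and $\Delta_{t+1}=\min(\rho\Delta_t+C_0r,D)$ otherwise. If $|x_t'-x_t|\le\Delta_t$ and the two indicators differ, then $Y_t$ lies between $q(x_t)$ and $q(x_t')$, so $E_t$ occurs. The pathwise bounds follow by induction.

(i) By Assumption \ref{A2}(b), $\PP(E_t\mid\Hc_t)\le\min(C\Delta_t,1-c)$. Hence $\PP(E_t^c\mid\Hc_t)\ge e^{-A_1\Delta_t}$ for some constant $A_1$. Choose $A_2$ so that $\rho'=\rho+A_1/A_2<1$, and let $G(z)=1-e^{-A_2z}$. Then
\[
\EE_tG(\Delta_{t+1})\le1-e^{-A_1\Delta_t}e^{-A_2(\rho\Delta_t+C_0r)}=G(\rho'\Delta_t+C_0r)\le\lambda G(\Delta_t)+A_2C_0r,
\]
where $\lambda=\sup_{0<z\le D}G(\rho'z)/G(z)<1$. Since $cz\le G(z)\le Cz$ on $[0,D]$, iteration gives the first bound. The second follows from the Cauchy--Schwarz inequality, (M), and $(\Delta+r)^4\le C(\Delta+r)$.

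(ii) Let $\nu$ be the first time that $E_t$ occurs. For $t\le\nu$ we have $\Delta_t\le Cr$, so these terms have total $L^2$ norm at most $Ckr\le C(kr)^{1/2}$. By (i) and Minkowski's inequality,
\[
\EE_{t+1}\Big(\sum_{t<j\le k}\xi_j\Big)^2\le Cw(V_{t+1})^2(1+kr^{1/4})^2 .
\]
On $\{\nu=t\}$, the return $Y_t$ lies in an $\Hc_t$-measurable subinterval of $I$ of length at most $Cr$. Assumption \ref{A2}(b) therefore gives $\EE[\one\{\nu=t\}w(V_{t+1})^2]\le Cr$. Sum over $t\le k$.
\end{proof}

Fix $x_*\in\Xc$. By (i) with $r=0$, the state at time $t$ of the filter started from $x_*$ at time $t-j$ converges in $L^1$ and almost surely as $j\to\infty$. The limit $x_t^\infty(\vt)$ is stationary and $\Hc_t$-measurable. It solves \eqref{filter}, because $Y_t\ne q(x_t^\infty)$ almost surely. Part (i) also shows that the series $J$ converges in $L^2$ and that $K(x,v)\le Cw(v)^2$.

\section{Smoothness of the Population Loss}\label{P2}

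We perturb the stationary law on a scale of function spaces, following the method of \citet{GL} and \citet{HM}. The method applies because differentiating across the threshold produces only terms of lower order.

Let $\mathcal B_k$ be the space of $C^k$ functions $\varphi$ on $\Xc\times\Vc$ with $\|\varphi\|_k=\max_{j\le k}\sup|\nabla^j\varphi|/w<\infty$. The transition operator of $(x_t,V_t)$ is
\[
P_\vt\varphi(x,v)=\int_{-\infty}^{q(x)}\EE\varphi(\Psi_1,\Phi)f(y\mid v)\,dy+\int_{q(x)}^\infty\EE\varphi(\Psi_0,\Phi)f(y\mid v)\,dy,
\]
where $\Psi_h=\Psi_h(\vt,x,y)$ and $\Phi=\Phi(v,y,\varepsilon_t)$. The law $\pi_\vt$ of $(x_t^\infty(\vt),V_t)$ is invariant. All bounds below are uniform in $\vt$.

\emph{Step 1: derivatives of $P_\vt\varphi$.} Let $\varphi\in\mathcal B_k$. Differentiation under the integrals is justified by Assumption \ref{A2}(c) and the Lipschitz property of $\log w$. A derivative that falls on the endpoint $q(x)$ produces a term evaluated at $y=q(x)\in I$. Such a term and its further derivatives are controlled by Assumptions \ref{A1}(c) and \ref{A2}(b). Thus $P_\vt\varphi$ is $C^k$ jointly in $(\vt,x,v)$, with derivatives bounded by $C\|\varphi\|_kw(v)$.

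If any of the $k$ derivatives falls on the endpoint, on $f$, or on a derivative of $\Psi_h$ or $\Phi$, then at most $k-1$ fall on $\varphi$. Hence, for $i+j=k\ge1$,
\[
|\partial_x^i\partial_v^jP_\vt\varphi|\le\rho^i\,\EE\big\{|\partial_v\Phi|^j\,|\partial_x^i\partial_v^j\varphi(x_{t+1},V_{t+1})|\ \big|\ x_t=x,V_t=v\big\}+C\|\varphi\|_{k-1}w(v).
\]
Put $w_j=w$ for $j\ge1$ and $w_0=w+A$. Since $\EE_tw(V_{t+1})\le w(V_t)+C$, a large constant $A$ gives $\rho\,\EE_tw_0(V_{t+1})\le\lambda w_0(V_t)$. For $j\ge1$ we use Assumption \ref{A2}(c). The seminorms $[\varphi]_{ij}=\sup|\partial_x^i\partial_v^j\varphi|/w_j$ then satisfy
\begin{equation}\label{LY}
[P_\vt\varphi]_{ij}\le\lambda[\varphi]_{ij}+C\|\varphi\|_{i+j-1}.
\end{equation}

\emph{Step 2: convergence in $\mathcal B_k$.} Let $\varphi\in\mathcal B_1$. Run the chain from $(x,v)$ for $t$ steps, and reset the filter to $x_*$ after $\lfloor t/2\rfloor$ steps. By Lemma \ref{L1}(i), (M) and the Cauchy--Schwarz inequality, the reset changes the final mean of $\varphi$ by at most $C\lambda^t\|\varphi\|_1w(v)$.

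After the reset, that mean is the expectation of a function of $V$ at the reset time, and this function is bounded by $C\|\varphi\|_0w$. By Assumption \ref{A2}(a), it is within $C\lambda^t\|\varphi\|_0w(v)$ of a constant. Integrating against $\pi_\vt$ identifies the constant up to an error of the same order. Therefore
\[
\|P_\vt^t\varphi-\pi_\vt\varphi\|_0\le C\lambda^t\|\varphi\|_1 .
\]
Apply \eqref{LY} to the sequence $P_\vt^t\varphi-\pi_\vt\varphi$ and use induction on $k$. This gives $\|P_\vt^t\varphi-\pi_\vt\varphi\|_k\le C_k\lambda_k^t\|\varphi\|_k$ with $\lambda_k<1$, for every $k\ge1$. So $R_\vt\varphi=\sum_{t\ge0}(P_\vt^t\varphi-\pi_\vt\varphi)$ defines a bounded operator on $\mathcal B_k$, and $R_\vt\varphi-P_\vt R_\vt\varphi=\varphi-\pi_\vt\varphi$. By invariance of $\pi_{\vt+\delta}$,
\begin{equation}\label{resolvent}
\pi_{\vt+\delta}\varphi-\pi_\vt\varphi=\pi_{\vt+\delta}(P_{\vt+\delta}-P_\vt)R_\vt\varphi .
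\end{equation}

\emph{Step 3: expansions.} We claim that, for $\varphi\in\mathcal B_k$, the quantity $\pi_{\vt+\delta}\varphi$ is a polynomial in $\delta$ of degree less than $k$, plus an error of at most $C_k\|\varphi\|_k|\delta|^k$. For $k=0$ this follows from $\EE w(V_t)<\infty$. For $k\ge1$, Step 1 and Taylor's theorem give, in multi-index notation,
\[
(P_{\vt+\delta}-P_\vt)R_\vt\varphi=\sum_{1\le|j|<k}\delta^j\varphi_j+O(\|\varphi\|_k|\delta|^kw),\qquad\|\varphi_j\|_{k-|j|}\le C\|\varphi\|_k .
\]
Insert this in \eqref{resolvent} and apply the induction hypothesis to each $\varphi_j$. The claim follows.

Finally, $L(\vt)=\pi_\vt\bar\ell_\vt$, where $\bar\ell_\vt(x,v)=\int\ell(\vt,x,y)f(y\mid v)\,dy$. As in Step 1, $\bar\ell$ is smooth in $(\vt,x,v)$ and each derivative is $O(w)$. Expand $\bar\ell_{\vt+\delta}$ in $\delta$ and apply the claim to its coefficients. For every $k$, $L(\vt+\delta)$ is then a polynomial in $\delta$ of degree less than $k$ plus $O(|\delta|^k)$, uniformly in $\vt$. The case $k=1$ shows that $L$ is Lipschitz. Comparing the expansions at nearby interior points shows that their coefficients are continuous. The converse of Taylor's theorem then gives smoothness. This proves the first part of Theorem \ref{T1}. \qed

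\section{Reduction to Independent Blocks}\label{P3}

Let $m=\lceil\log^2T\rceil$ and $n=m^2$. After the first $m$ dates, divide time into alternating long blocks of length $n$ and short blocks of length $2m$. There are $N\sim T/n$ blocks of each kind, and $O(n)$ dates are left over.

For a block $j$, restart the filter from $x_*$ at $m$ dates before the block. Let $S_j(\vt)$ be the sum of its losses over the block. This sum depends only on the returns in the block and in the $m$ preceding dates, which we call the window of the block.

Windows of the same kind are at least $m$ dates apart. By Assumption \ref{A2}(a), the returns are absolutely regular with geometric rate. The coupling lemma of \citet{Berbee} therefore lets us replace the windows of either kind by i.i.d.\ copies, outside an event of probability $O(N\rho^m)=o(1)$. We treat the two kinds separately and make this replacement. Expectations of suprema below refer to the independent copies.

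\begin{lemma}\label{L2}
With the sum running over the blocks of both kinds,
\[
\sup_\Theta\Big|T(L_T-L)-\sum_j(S_j-\EE S_j)\Big|=O_p(T^{1/4}\log^6T).
\]
\end{lemma}

\begin{proof}
The leftover dates contribute $O_p(n)$. By Lemma \ref{L1}(i), $\EE S_j$ differs from the block length times $L$ by $O(n\lambda^m)$. It remains to bound the effect of restarting, uniformly in $\vt$.

Cover $\Theta$ by $O(T^{8d})$ balls of radius $r=T^{-8}$ with centers in $\Theta$. For one ball, apply Lemma \ref{L1} at its center, from the state $x_*$ and with $\Delta=D$ at the start of window $j$. For every $\vt$ in the ball and every actual state at that date, restarting changes the block sum by at most $W_j=2\sum_{t\in\text{block }j}\xi_t$. The variable $W_j$ depends only on the window, and
\[
\EE W_j\le Cn(\lambda^m+T^{-8})^{1/4}\le CnT^{-2}.
\]
For every ball we also have $W_j\le F_j:=C\sum_{t\in\text{block }j}(1+|Y_t|)$, where $\EE F_j^4\le Cn^4$. Thus $\max_jF_j\le A_T:=nT^{1/4}$ with probability $1-O(1/n)$. For the blocks of one kind,
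\[
\EE\exp\Big\{\sum_j\min(W_j/A_T,1)\Big\}\le\prod_j(1+2\EE W_j/A_T)\le C .
\]
By Markov's inequality and a union bound, $\sum_jW_j\le mA_T$ for all balls, with probability $1-O(T^{8d}e^{-m})-o(1)$.
\end{proof}

We use the bracketing inequality of \citet[Corollary 19.35]{vdV}. For a class with envelope $F$, it bounds the expected supremum of the empirical process by $C\int_0^{\|F\|_2}\{1+\log N_{[\,]}(\epsilon,L^2)\}^{1/2}d\epsilon$.

By Lemma \ref{L1}(i) with $\Delta_1=0$, a ball of radius $r$ gives a bracket for $S_j$ of size $Cnr^{1/4}$. The envelope has norm at most $Cn$. Hence $\EE\sup_\Theta|\sum_j(S_j-\EE S_j)|\le Cn\sqrt N\le C\sqrt T\log^2T$. With Lemma \ref{L2}, this completes the proof of Theorem \ref{T1}. \qed

For radii that are at most a fixed negative power of $T$, Lemma \ref{L1}(ii) gives smaller brackets. Let $k\in\{n+m,3m\}$ be the window length. The class $\{S_j(\vt)-S_j(\vt^\circ):|\vt-\vt^\circ|\le r\}$ has an envelope of norm at most $C(kr)^{1/2}$. For $\epsilon\le1$, it is covered by $C\epsilon^{-2d}$ brackets of size $\epsilon(kr)^{1/2}$. So, for the blocks of one kind,
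\begin{equation}\label{local}
\EE\sup_{|\vt-\vt^\circ|\le r}\Big|\sum_j(1-\EE)\{S_j(\vt)-S_j(\vt^\circ)\}\Big|\le C(Nkr)^{1/2}.
\end{equation}
The right side is $O\{(Tr)^{1/2}\}$ for long blocks and $O\{(Tr/m)^{1/2}\}$ for short blocks.

\section{Proof of Theorem \ref{T2}}\label{P4}

\begin{lemma}\label{L3}
For a long block, $(nb)^{-1}\EE\{S(\vt^\circ+bu)-S(\vt^\circ+bu')\}^2\to\Gamma(u-u')$.
\end{lemma}

\begin{proof}
Let the window be $\{1,\dots,m+n\}$. Starting both filters from $x_1^\circ$ instead of $x_*$ changes the sums by $O(n\lambda^m)$ in $L^2$, so we do this. Call the two paths $x_t$ and $x_t'$, and let $\nu$ be the first date at which their indicators differ.

For $t\le\nu$ we have $|x_t-x_t'|\le Cb$. The loss differences at these dates have total $L^2$ norm $O(nb)=o\{(nb)^{1/2}\}$. Let $D_t$ be the sum of the loss differences over the dates of the block after $t$. It remains to evaluate $\sum_t\EE[\one\{\nu=t\}D_t^2]$. As in the proof of Lemma \ref{L1}(ii), each term is $O(b)$. We may therefore drop the $2m$ terms with $t\le m$ or $t>n$.

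For $m<t\le n$, let $I_t$ be the interval between $q(x_t)$ and $q(x_t')$. Then
\begin{equation}\label{first}
b^{-1}\EE[\one\{\nu=t\}D_t^2]=\EE\Big[\one\{\nu\ge t\}\,b^{-1}\!\int_{I_t}\EE(D_t^2\mid\Hc_t,Y_t=y)\,f(y\mid V_t)\,dy\Big].
\end{equation}
The variable inside the expectation on the right is at most $Cw(V_t)^2$.

While both paths share the indicators of $x^\circ$, they stay within $Cb$ of it. So with probability $1-O(nb)$ they share those indicators at all dates before $t$. By (M), the complementary event contributes $o(1)$ to \eqref{first}. On the event itself, Taylor expansion and contraction give
\[
|x_t-x_t^\circ-b\dot x_tu|\le C(b^2+b\rho^m),
\]
and the same holds for $x_t'$ with $u'$. Hence $I_t$ lies within $Cb$ of $q(x_t^\circ)$ and has length $b\{|(u-u')^\top g_t|+o(1)\}$, with a deterministic $o(1)$.

We claim that $\EE(D_t^2\mid\Hc_t,Y_t=y)\to K(x,v)$ whenever $V_t=v$ is fixed, $x_t,x_t'\to x$ and $y\in I_t$. At date $t$ the two filters take opposite branches. By Lemma \ref{L1}(i), the terms of $D_t$ after the first $k$ have conditional $L^2$ norm at most $Cw(v)(\lambda^k+nb^{1/4})$. The tail of $J$ obeys the same bound. So it suffices to treat the first $k$ terms, for fixed $k$.

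Given the $\varepsilon$'s, the joint density of the next $k$ returns is continuous in $y\in I$. By Scheff\'e's lemma, their law converges in total variation as $y\to q(x)$. The sum of the first $k$ loss differences converges, up to sign, to the corresponding partial sum of $J$. This holds at every return vector for which no return equals a threshold of either limiting path, and the exceptional vectors form a Lebesgue null set. Fourth moments are bounded by (M) and Assumption \ref{A2}(b), so second moments converge. This proves the claim.

The law of $(x_t^\circ,V_t,g_t)$ does not depend on $t$. Dominated convergence now shows that \eqref{first} tends to $\Gamma(u-u')$, uniformly over $m<t\le n$.
\end{proof}

Since $(Tb)^{1/2}\ge T^{1/3}$, Lemma \ref{L2} and \eqref{local} for the short blocks give, uniformly on a ball,
\[
Z_T(u)=N^{-1/2}\sum_{j\text{ long}}(1-\EE)\zeta_j(u)+o_p(1),\qquad
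\zeta_j(u)=\Big(\frac N{Tb}\Big)^{1/2}\{S_j(\vt^\circ+bu)-S_j(\vt^\circ)\}.
\]
We apply the central limit theorem for changing classes \citep[Theorem 19.28]{vdV}, regarding each window as part of an independent copy of the whole process. It gives a tight Gaussian limit under the following four conditions.

\begin{enumerate}
\item \emph{Mean-square equicontinuity.} Lemma \ref{L1}(ii) gives $\EE\{\zeta_j(u)-\zeta_j(u')\}^2\le C|u-u'|$.
\item \emph{The bracketing integral over $(0,\delta_T)$ vanishes as $\delta_T\to0$.} The bracketing numbers are at most $C\epsilon^{-2d}$, uniformly in $T$.
\item \emph{A Lindeberg envelope.} Lemma \ref{L1}(ii) gives an envelope $\bar\zeta$ with $\EE\bar\zeta^2=O(1)$ and $\bar\zeta\le C(nb)^{-1/2}F_j$. Hence
\[
\EE\bar\zeta^2\one\{\bar\zeta>\epsilon\sqrt N\}\le\frac{\EE\bar\zeta^4}{\epsilon^2N}\le\frac{Cn^3}{\epsilon^2Tb^2}\to0 .
\]
\item \emph{Convergence of covariances.} Since $L$ is Lipschitz, $\EE\zeta_j(u)=O\{(nb)^{1/2}\}\to0$. By Lemma \ref{L3} and polarization, the covariances tend to $\{\Gamma(u)+\Gamma(u')-\Gamma(u-u')\}/2$.
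\end{enumerate}
This proves Theorem \ref{T2}. \qed

\section{Proofs of Theorems \ref{T3}--\ref{T4} and Corollary \ref{Cor}}\label{P5}

Let $\mu$ be the measure $\mu(A)=\EE[f\{q(x_t^\circ)\mid V_t\}K(x_t^\circ,V_t)\one\{g_t\in A\}]$. It is finite and has bounded support. Let $\mathbb W$ be Gaussian white noise on $\RR\times\RR^d$ with intensity $dz\,\mu(dg)$. Comparing covariances, we may write
\begin{equation}\label{white}
Z(u)=\int\big[\one\{0<z\le u^\top g\}-\one\{u^\top g<z\le0\}\big]\,\mathbb W(dz,dg).
\end{equation}
If $\vt^\circ$ is an interior minimizer of $L$ with Hessian $H$, Theorems \ref{T1} and \ref{T2} give, on every ball,
\begin{equation}\label{crit}
\mathbb M_T(u):=T^{2/3}\{L_T(\vt^\circ+T^{-1/3}u)-L_T(\vt^\circ)\}\ \Rightarrow\ \mathbb M(u):=Z(u)+u^\top Hu/2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T3}]
(i) If $\vt^\circ$ does not minimize $L$, the claim follows from Theorem \ref{T1}. Otherwise \eqref{crit} holds. On the event in question, \eqref{est} gives
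\[
\inf_{|u|\le1}\mathbb M_T\ge\inf_{|u|\le\delta_T}\mathbb M_T-o_p(1),
\]
and the right side is $o_p(1)$. Along a direction with $\Gamma>0$, $Z$ is a nondegenerate Brownian motion. The law of the iterated logarithm gives $\inf_{|u|\le1}\mathbb M<0$ almost surely. So the probability of the event tends to zero.

(ii) Assumption \ref{A3} and compactness give $L(\vt)-L(\vt^\circ)\ge c|\vt-\vt^\circ|^2$. By Theorem \ref{T1}, $|\hat\vt_T-\vt^\circ|\le T^{-1/5}$ with probability tending to one. Within that ball consider the shells $2^{i-1}<T^{1/3}|\vt-\vt^\circ|\le2^i$, for $i\ge1$.

By \eqref{est} and Lemma \ref{L2}, the following holds outside a single event of probability $o(1)$. If $\hat\vt_T$ lies in shell $i$, then the supremum in \eqref{local} with $r=2^iT^{-1/3}$ exceeds $c4^iT^{1/3}$ for one kind of block. By Markov's inequality this has probability at most $C2^{-3i/2}$. Summing over large $i$ gives $\hat\vt_T-\vt^\circ=O_p(T^{-1/3})$.

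For $r>0$, the field $Z(r\,\cdot)$ has the law of $r^{1/2}Z$. By Markov's inequality and the Borel--Cantelli lemma, $Z(u)=o(|u|^2)$ almost surely as $|u|\to\infty$. Thus $\mathbb M$ attains its minimum. The field $Z$ is invariant under translations by the subspace $\{\Gamma=0\}$, so every minimizer lies in the $H$-orthogonal complement of that subspace. There all increments of $Z$ have positive variance, and a continuous Gaussian process with this property has at most one minimizer almost surely \citep[Lemma 2.6]{KP}. The argmin theorem \citep[Theorem 3.2.2]{vdVW} gives the first limit. The second follows by Taylor expansion of $L$.

(iii) We use a Cameron--Martin shift, an idea developed in general form by \citet{CCJN}. Put $u_0=H^{-1}a$ and $\Sigma=\int gg^\top\mu(dg)$. Since $\Gamma(u_0)>0$, we have $u_0^\top\Sigma u_0>0$. Let $U_\epsilon$ minimize $\mathbb M(u)+\epsilon u^\top\Sigma u_0$. Completing the square and using the stationary increments of $Z$ shows that $U_\epsilon$ has the law of $U-\epsilon H^{-1}\Sigma u_0$.

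On the ball $|u|\le r$, adding $\epsilon u^\top\Sigma u_0$ to $Z$ amounts to giving $\mathbb W$ the square-integrable drift $\epsilon(u_0^\top g)\one\{|z|\le r|g|\}$. The total variation distance between the laws of the two fields on the ball therefore tends to zero with $\epsilon$. The $U_\epsilon$, $|\epsilon|\le1$, are tight, so the law of $U_\epsilon$ tends to that of $U$ in total variation.

Suppose that $a^\top U$ had an atom of mass $\omega>0$ at $z_0$. It would then have an atom of mass at least $\omega/2$ at $z_0+\epsilon u_0^\top\Sigma u_0$ for every small $\epsilon$, which is impossible. Finally, coverage by an interval of the stated kind requires $T^{1/3}|a^\top(\hat\vt_T-\vt^\circ)|\le o_p(1)$. This has vanishing probability because $\PP(a^\top U=0)=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
Apply Theorem \ref{T1} to each coordinate of the score. It shows that $\Lambda$ is smooth and that $\Lambda(\hat\beta_T,\hat\theta_T)=o_p(T^{-1/3})$. In particular $\Lambda(\beta^\circ,\theta^\circ)=0$. A first-order expansion and Theorem \ref{T3}(ii) give the result.
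\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Write $\delta=\hat\vt_T-\vt^\circ$, so that $\delta=O_p(T^{-1/3})=o_p(b)$. By Theorem \ref{T1}, near $\vt^\circ$ we have $\nabla_bL=\nabla L+O(b^{2s})$ and $\nabla_b\nabla_b^\top L=\nabla^2L+O(b^{2s})$. Theorem \ref{T2} at scale $b$ then gives
\begin{align*}
\nabla_bL_T(\hat\vt_T)&=H\delta+O_p(T^{-2/3}+b^{2s})+(Tb)^{-1/2}\nabla_1Z_T(\delta/b),\\
\nabla_b\nabla_b^\top L_T(\hat\vt_T)&=H+O_p\{T^{-1/3}+b^{2s}+(Tb^3)^{-1/2}\}.
\end{align*}
The bounds on $\kappa$ imply that $Tb^3\to\infty$, and that $T^{-2/3}$, $b^{2s}$ and $T^{-1/3}(Tb^3)^{-1/2}$ are all $o\{(Tb)^{-1/2}\}$. Therefore
\[
(Tb)^{1/2}(\tilde\vt_T-\vt^\circ)=-H^{-1}\nabla_1Z_T(\delta/b)+o_p(1)\dto-H^{-1}\nabla_1Z(0).
\]
Since $\sum_jc_j=0$, the covariance matrix of $\nabla_1Z(0)$ is $\Omega$.

Let $u_0=H^{-1}a$. By \eqref{white}, $u_0^\top\nabla_1Z(0)=\int\varphi\,d\mathbb W$ for a function $\varphi$ with $\int\varphi(z,g)\,dz=u_0^\top g\sum_jjc_j=u_0^\top g$. Zero variance would force $u_0^\top g=0$ for $\mu$-almost every $g$, and hence $\Gamma(u_0)=0$.

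By absolute regularity, the joint law of the $B$ batches is within $o(1)$ of the product law in total variation. The normalized batch estimates thus converge to i.i.d.\ centered normal variables with positive variance. Their $t$-statistic converges to $t_{B-1}$, which gives the coverage and the length.
\end{proof}

\section{Proof of Proposition \ref{Prop}}

\emph{Assumption \ref{A1}.} In both filters $\Xc$ is invariant for large $M$, and $I$ is a compact subset of $(-\infty,0)$. In Example \ref{E2}, $\partial_x\Psi_1=\beta_1-\beta_2r\psi'(r)$ with $r=y/q(x)$. This lies in a compact subset of $(-1,1)$. Higher derivatives are bounded because $\psi'$ has compact support. The other conditions are read off from the formulas.

\emph{Assumption \ref{A2}.} With $z=ye^{-v}$ we have $\partial_v^jf(y\mid v)=e^{-v}(-1-z\partial_z)^jf_\eta(z)$, which is bounded by $C_je^{-v}(1+|z|)^{-5-c}$. On $I$ we have $f(y\mid v)=|z|f_\eta(z)/|y|$, so $f$ and all its derivatives are bounded there. Also $\PP(Y_t\notin I\mid\Hc_t)\ge\PP(\eta_t>0)$.

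In Example \ref{E3}, $\sigma\ge\alpha_0^{1/p}$, and we take $w=\sigma\alpha_0^{-1/p}$. Write $\sigma'$ for the next volatility. Then $\partial_v\Phi=\alpha_1(\sigma/\sigma')^p\in[0,1)$, and the higher derivatives in $v$ are polynomials in this quantity. Since $\partial_v\Phi\le(\partial_v\Phi)^{1/p}$, we have $|\partial_v\Phi|\sigma'\le\alpha_1^{1/p}\sigma$, where $\alpha_1<1$. Derivatives involving $y$ are bounded on $I$, because $0\notin I$ and $\sigma'$ is bounded below. The integral bounds follow from $\sigma'\le C(\sigma+|y|)$, and the drift inequality follows from the moment condition.

For $\sigma$ in a bounded set, the law of $\sigma'$ has a density component bounded below on a common interval, because $\alpha_3>0$ and $f_\eta$ is positive and continuous. Drift and minorization give the geometric convergence in Assumption \ref{A2}(a) \citep[Theorem 16.0.1]{MT}.

In Example \ref{E4} with normal $\varepsilon_t$, take $w=A+e^{|v|}$. Then $\EE_tw(V_{t+1})\le w(V_t)+C$ with $C$ free of $A$, so the contraction condition holds for large $A$. Drift and minorization are immediate. With uniform $\varepsilon_t$, take $\Vc$ compact and $w=1$. The laws of $V_{t+j}$ from two starting points are translates by $O(|\alpha_1|^j)$ of a sum with an independent uniform term. Their total variation distance is thus $O(|\alpha_1|^j)$.

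\emph{Positivity of $\Gamma$.} Fix $(x,v)$. In the definition of $J$, let $A_k$ be the event that $Y_1,\dots,Y_k\in(0,1)$ and, in Example \ref{E4}, that $|\varepsilon_0|,\dots,|\varepsilon_k|\le1$. It has positive probability. On it, $w(V_{k+1})$ is bounded by a constant $C_v$ that does not depend on $k$.

On $A_k$ neither filter records an exceedance up to date $k$. The first $k$ terms of $J$ sum to $\tau\beta_2\sum_{j<k}\beta_1^j$ in Example \ref{E1}, and to $\beta_2\sum_{j<k}\beta_1^j$ in Example \ref{E2}. The two states are then $\beta_2\beta_1^k$ apart. Lemma \ref{L1}(i) gives $\EE(J\mid A_k)\ge\tau\beta_2-CC_v\beta_1^{k/4}$, which is positive for large $k$. So $K>0$ everywhere.

If $\Gamma(u)=0$, it follows that $\dot x_tu=0$ almost surely for all $t$. Write both recursions as $x_{t+1}=\beta_0+\beta_1x_t+\beta_2z(x_t,Y_t)$, and let $(u_0,u_1,u_2)$ be the $\beta$-part of $u$. Then $u_0+u_1x_t^\circ+u_2z(x_t^\circ,Y_t)=0$ almost surely. Given $\Hc_t$, the variable $z$ is nondegenerate, so $u_2=0$. Since $\beta_2>0$, $x_t^\circ$ is also nondegenerate, so $u_1=u_0=0$.

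Now let $a$ be supported on the $\beta$-coordinates and suppose that $u=H^{-1}a$ has zero $\beta$-part. Then $u^\top Hu=a^\top u=0$, so $a=0$. This proves (i).

\emph{Proof of (ii).} Rescale so that $Y_t=e^{\varsigma V_t}\eta_t$ with $\varepsilon_t$ uniform on $[-1,1]$. Replace $\beta_0$ by $\bar x=\beta_0/(1-\beta_1)$. Let $\chi=\bar x$ in Example \ref{E1} and $\chi=(\bar x,\gamma)$ in Example \ref{E2}.

Assumption \ref{A1} also holds for $\beta_2$ in a neighborhood of zero. Section \ref{P2} applies with $\varsigma$ as a further parameter, since $\Vc$ is bounded and derivatives in $\varsigma$ fall only on $f$. So $L$ is jointly smooth in $(\chi,\beta_1,\beta_2,\varsigma)$ near $\beta_2=\varsigma=0$.

At $\beta_2=0$ the stationary filter is the constant $\bar x$. If also $\varsigma=0$, then $L$ is the static expected loss $L_0(\chi)$, which is minimized at the value $\chi_0$ given by the true quantile and ES. In Example \ref{E1} its second derivative is the normal density at the quantile. In Example \ref{E2}, let $f_1>0$ be the density of $Y_t/q$ at one. The Hessian has diagonal entries $1+f_1/(\tau\gamma)$ and $\gamma^{-2}$, and off-diagonal entry $\gamma^{-1}$. It is positive definite in both cases.

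By the implicit function theorem we can minimize locally over $\chi$. This gives a smooth profile
\[
\tilde L=\tilde L_0(\varsigma)+\beta_2A_1(\beta_1,\varsigma)+\beta_2^2A_2(\beta_1,\beta_2,\varsigma)
\]
with $A_1$ and $A_2$ smooth. As $\beta_2\to0$, $(x_t^\infty-\bar x)/\beta_2$ converges boundedly and almost surely to $\sum_{k\ge1}\beta_1^{k-1}z(\bar x,Y_{t-k})$. Also $\EE\partial_x\ell=0$ at the static optimum. Hence
\[
A_1=\sum_{k\ge1}\beta_1^{k-1}\operatorname{cov}\{z(\bar x,Y_0),\partial_x\ell(\vt,\bar x,Y_k)\}=-\frac{C_1\varsigma^2}{1-\alpha_1\beta_1}+O(|\varsigma|^3),\qquad C_1>0 .
\]
For the second equality, condition on the path of $V$, expand the two conditional means in $\varsigma V$, and use $\operatorname{cov}(V_0,V_k)=\alpha_1^k\var(V_0)$. The two slopes are nonzero with opposite signs. Indeed, $(z,\partial_x\ell)$ equals $(-h,\,h-\tau)$ in Example \ref{E1} and $(h\psi(r),\,1-hr/(\tau\gamma))$ in Example \ref{E2}.

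At $\varsigma=0$ the state $x_t^\infty$ is independent of $Y_t$. So $L$ equals $L_0$ evaluated at $\EE x_t^\infty$, plus $\frac12\partial_x^2L_0\,\var(x_t^\infty)$, plus $O(|\beta_2|^3)$. The minimum of the first term over $\chi$ is $L_0(\chi_0)+o(\beta_2^2)$. As $\chi\to\chi_0$ and $\beta_2\to0$, we have $\var(x_t^\infty)\sim\beta_2^2\var(z)/(1-\beta_1^2)$. Thus $A_2(\beta_1,0,0)=C_2/(1-\beta_1^2)$ with $C_2>0$.

Put $\beta_2=\varsigma^2\omega$. The function $\varsigma^{-4}(\tilde L-\tilde L_0)$ extends smoothly to $\varsigma=0$, where it equals
\[
-\frac{C_1\omega}{1-\alpha_1\beta_1}+\frac{C_2\omega^2}{1-\beta_1^2}.
\]
Its minimum over $\omega$ is attained at a positive value, and is a negative multiple of
\[
\frac{(1-\beta_1^2)(1-\alpha_1^2)}{(1-\alpha_1\beta_1)^2}=1-\Big(\frac{\beta_1-\alpha_1}{1-\alpha_1\beta_1}\Big)^2 .
\]
So the function has a nondegenerate minimum with $\beta_1=\alpha_1$ and $\omega>0$. By the implicit function theorem, for all small $\varsigma>0$, $L$ has a local minimizer with $\beta_2>0$ and a positive definite Hessian. Take $\Theta$ to be a small box around it. \qed

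\end{document}
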